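# Blaming the least likely player gives zero-shot Nash convergence, directly

Claude

*Autonomous unpublished manuscript*

## Abstract

When separately built AI agents meet repeatedly in a market, does their play settle near an equilibrium? Kang (2026) shows that it does, provided each agent learns to predict play and asymptotically best responds to its own forecast. That proof truncates the game, passes by compactness to exactly correct forecasts, repairs the limit off the path of play, and returns to the infinite horizon. We prove the same theorem by writing the approximate equilibrium down: at every history, follow the forecast of the player whose own past actions are least likely. The verification needs one identity and one inequality. It covers any number of players and unequal discount factors, applies unchanged to private stochastic payoffs, and gives explicit error bounds.

## 1 Introduction

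Pricing, bidding and purchasing on online platforms are increasingly delegated to AI agents that were never trained together. To predict such a market, one needs some assurance that their repeated interaction becomes stable. Kang (2026, Theorem 5.3) provides one. If every agent eventually forecasts the path of play, and eventually comes close to best responding to its forecast, then continuation play is eventually weakly close to that of an $\varepsilon$-Nash equilibrium.

The difficulty is that an agent can forecast play correctly and still be wrong about what would follow its own deviation. The strategies actually used may therefore be far from equilibrium, and another profile has to be found. When forecasts of play are exactly correct, there is a classical remedy: after a player takes a zero-probability action, let the others behave as that player expected them to (Kalai and Lehrer, 1993b). When forecasts are only nearly correct, this is not enough. A deviation may have small positive probability, so that it triggers nothing, while the forecasts that follow it are badly wrong. The existing proof handles this by reducing to the exact case, which leads us to ask:

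> *Can the nearby equilibrium be read off directly from the agents' imperfect forecasts?*

We show that it can. The probability of a history is a product of one factor per player. We blame the player with the smallest factor and use that player's forecast. If player $i$ deviates and is blamed, the opponents react exactly as $i$ expected. If someone else is blamed at a history of probability $x$, then no deviation by $i$ can raise its probability above $\sqrt{x}$. Thus either the deviation rarely reaches that history, or the history is likely enough that all forecasts nearly agree there.

This argument needs no finite-horizon game, compactness, or separate treatment of exact forecasts. The profile it constructs does not depend on $\varepsilon$, the payoffs, or the discount factors.

Section 2 reviews earlier proofs. Sections 3 and 4 fix the model. Section 5 gives the construction and the convergence results, and Section 6 treats private payoffs. The whole proof of the main theorem is in Appendix A.1, and it invokes no result from the literature.

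## 2 Related works

**Bayesian learning.** Kalai and Lehrer (1993a) derive Nash convergence from optimization and merging of opinions. The step from subjective to Nash equilibrium is due to Kalai and Lehrer (1993b), and we borrow their idea of answering a deviator with the deviator's own belief. Sandroni (1998) and Norman (2022) develop the theory under weaker learning requirements. Fudenberg and Levine (1993) and Kamada (2010) study the corresponding question for self-confirming equilibria.

Kang (2026), following Norman, proves the theorem through weak subjective equilibria and four lemmas (B.1–B.4). These establish payoff continuity, a finite-horizon patch for exact forecasts, its robustness by compactness and contradiction, and an extension to the infinite horizon. The shortest variant of this route that we know takes limits directly among infinite-horizon strategies. It even produces exact equilibria, which the theorem does not ask for. It still has to extract a convergent subsequence, pass optimality to the limit, and then construct and verify the exact patch, and it gives no error bound. Our proof consists of a patch alone, applied to the forecasts as they are.

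**Identifying a deviator.** Alon, Gunby, He, Shmaya and Solan (2024) show that a rare event can be attributed to a deviator with an error of square-root order. Their Lemma 4.1 blames the largest likelihood ratio for a given list of deviations and bounds a square by a product. A minimax argument then removes the dependence on the list. Yin (2026) uses such attribution to construct approximate equilibria in Blackwell games. Our inequality (6) is an elementary pointwise relative of that square-by-product bound. What we add is the recursive rule (3) for combining forecasts, and the resulting direct proof of Nash convergence.

## 3 Setup

### 3.1 Infinitely repeated game

The players are $I=\{1,\dots,N\}$. Player $i$ has a finite action set $A_i$, a stage payoff $u_i:A\to[0,1]$, where $A=\prod_j A_j$, and a discount factor $\lambda_i\in(0,1)$. Actions are simultaneous and publicly observed.

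Let $H$ be the set of finite histories. We write $|h|$ for the length of $h$, and $ha$ for $h$ followed by $a\in A$. For an infinite path $z$, the history before round $t$ is $h^t(z)$.

### 3.2 Strategy

A strategy is a map $p_i:H\to\Delta(A_i)$. Let $\mathcal F_i$ be the set of these maps, $\mathcal F=\prod_j\mathcal F_j$, and $\mathcal F_{-i}=\prod_{j\ne i}\mathcal F_j$. A profile $p\in\mathcal F$ prescribes the product distribution $p(h)\in\Delta(A)$ at $h$ and induces a law $\mu^p$ on infinite paths.

Square brackets denote the usual realization weights (see von Stengel, 1996):
$$
p_j[\emptyset]=1,\qquad p_j[ha]=p_j[h]\,p_j(h)(a_j),\qquad p_{-i}[h]=\prod_{j\ne i}p_j[h],\qquad p[h]=\prod_{j}p_j[h].
$$
All weights lie in $[0,1]$, and $p[h]$ is the probability that play begins with $h$.

The continuation game after any history $h$ is a copy of the original game. We restart the clock there and regard $p|_h:h'\mapsto p(hh')$ as an element of $\mathcal F$. When $p[h]>0$, its law $\mu^{p|_h}$ is the conditional law of future play given $h$.

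### 3.3 Beliefs

The true profile is $f$. As in Kang (2026), player $i$'s predictive belief is represented by some $f^i_{-i}\in\mathcal F_{-i}$. We call $f^i=(f_i,f^i_{-i})$ the *forecast* of player $i$. The posterior predictive belief after $h$ is represented by $f^i_{-i}|_h$. This is the convention of Kang's Appendix A, and any other representative gives the same continuation values. Our Appendix B explains why membership in $\mathcal F_{-i}$ is an essential part of the theorem.

### 3.4 Utility and Nash equilibrium

Player $i$'s payoff and regret at a profile $p$ are
$$
U_i(p)=\mathbb E_{z\sim\mu^p}\Big[(1-\lambda_i)\sum_{n\ge1}\lambda_i^{n-1}u_i(z^n)\Big],
\qquad
R_i(p)=\sup_{\sigma_i\in\mathcal F_i}U_i(\sigma_i,p_{-i})-U_i(p)\ \ge 0.
$$
The profile is an *$\varepsilon$-Nash equilibrium* if $R_i(p)\le\varepsilon$ for every $i$.

## 4 Reasonably Reasoning Agents

Kang's reasonably reasoning agents update by Bayes' rule and need to optimize only in the limit. The plan $f_i|_h$ is an $\varepsilon$-best response to $i$'s belief after $h$ exactly when $R_i(f^i|_h)\le\varepsilon$, so the optimization requirement takes the following form.

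**Definition 1 (Asymptotic best response).** Player $i$ *asymptotically best responds* if $R_i(f^i|_{h^t(z)})\to0$ for $\mu^f$-almost every $z$.

Kang's Definition 4 asks, for each $\varepsilon>0$, that this regret be almost surely eventually at most $\varepsilon$. Intersecting those events over $\varepsilon=1,\frac12,\frac13,\dots$ shows that the two formulations agree.

The motivating example is *posterior-sampling best response* (PS-BR). At a given history, a PS-BR agent draws one opponents' profile from its posterior and adopts a continuation best response to that draw.

## 5 Zero-shot Nash convergence

We first describe when two sequences of profiles generate nearly the same play. We then construct the equilibrium and state the theorem.

### 5.1 Weak closeness of play

Write $\|\alpha-\beta\|=\frac12\sum_a|\alpha(a)-\beta(a)|\in[0,1]$ for total variation distance. For profiles $p,q$, the total variation distance over the first $n$ rounds and the *weak distance* are
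$$
\tau_n(p,q)=\tfrac12\sum_{|h|=n}\big|p[h]-q[h]\big|,
\qquad
d(\mu^p,\mu^q)=\sum_{n\ge1}2^{-n}\tau_n(p,q).
$$

**Definition 2 (Path prediction).** Player $i$ *learns to predict the path of play* if $d\big(\mu^{f|_{h^t(z)}},\mu^{f^i|_{h^t(z)}}\big)\to0$ for $\mu^f$-almost every $z$.

This is Kang's Definition 10, again after a countable intersection.

We will work with sequences of profiles indexed by $t$, and we suppress the index. For two such sequences, write
$$
p\sim q\quad\text{if}\quad p[h]-q[h]\to0\ \text{ as }t\to\infty,\ \text{ for each fixed }h\in H.
$$
This is an equivalence relation, and it says that $\tau_n(p,q)\to0$ for each $n$. Since $\tau_n\le1$ and $|U_i(p)-U_i(q)|\le(1-\lambda_i)\sum_n\lambda_i^{n-1}\tau_n(p,q)$, dominated convergence gives
$$
p\sim q\iff d(\mu^p,\mu^q)\to0,
\qquad\qquad
p\sim q\implies U_i(p)-U_i(q)\to0. \tag{1}
$$

The relation can be tested one history at a time, by the following elementary observation.

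**Lemma 5.1 (One-step test).** *We have $p\sim q$ if and only if*
$$
p[h]\,\|p(h)-q(h)\|\to0\qquad\text{for every }h\in H. \tag{2}
$$

### 5.2 From forecasts to Nash equilibrium

**Definition 3 (Blame profile).** Given $g^1,\dots,g^N\in\mathcal F$, define $\hat g\in\mathcal F$ by
$$
\hat g(h)=g^{k(h)}(h),\qquad k(h)=\operatorname*{arg\,min}_{j\in I}\ \hat g_j[h], \tag{3}
$$
with ties going to the smallest index.

The weights $\hat g_j[h]$ involve $\hat g$ only at proper prefixes of $h$, so (3) is a recursion on $|h|$. The players randomize independently under $\hat g$ because they do so under each $g^k$.

Intuitively, $k(h)$ is the player whose conduct so far is hardest to explain as compliance. A player who alone takes a zero-probability action has weight zero from then on, and stays blamed as long as the others comply. The rule thus includes the Kalai–Lehrer punishment, but it also responds to actions that are merely unlikely.

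**Proposition 5.2 (The blame profile is nearly an equilibrium).** *Let $g,g^1,\dots,g^N$ be sequences of profiles with $g\sim g^i$ and $R_i(g^i)\to0$ for every $i$. Define $\hat g$ term by term by (3). Then $\hat g\sim g$, and $R_i(\hat g)\to0$ for every $i$.*

Applying this deterministic statement along a realized path gives the main result.

**Theorem 5.3 (Zero-shot Nash convergence; Kang, 2026, Theorem 5.3).** *Suppose every player asymptotically best responds and learns to predict the path of play. Then, for $\mu^f$-almost every $z$ and every $\varepsilon>0$, there is $T<\infty$ with the following property. For every $t\ge T$, the continuation game after $h^t(z)$ has an $\varepsilon$-Nash equilibrium $\hat f^{t,z}$ such that*
$$
d\big(\mu^{f|_{h^t(z)}},\mu^{\hat f^{t,z}}\big)\le\varepsilon .
$$
*One may take $\hat f^{t,z}$ to be the blame profile of $f^1|_{h^t(z)},\dots,f^N|_{h^t(z)}$.*

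The proofs of these three statements are in Appendix A.1.

*Remark 1.* Kang's standing non-MM$^\star$ restriction on the stage game is not needed. The grain-of-truth condition $\mu^f\ll\mu^{f^i}$ serves only as a way to verify Definition 2. Under it, the two conditional laws of future play merge in total variation $\mu^f$-almost surely (Blackwell and Dubins, 1962), and total variation dominates $d$.

The application to posterior sampling has stronger hypotheses, under which no patch is needed at all.

**Proposition 5.4 (PS-BR; Kang, 2026, Corollary 5.4).** *Suppose each player $i$ has a finitely supported prior. Let $\mathcal E_i(h)$ consist of the $g_{-i}$ in its support such that $U_i(\sigma_i,g_{-i}|_h)=U_i(\sigma_i,f_{-i}|_h)$ for all $\sigma_i$. Assume that the posterior mass of $\mathcal E_i(h^t(z))$ tends to one almost surely, and that $f_i|_h$ is the randomized PS-BR plan at every reached history $h$. Then the convergence conclusion of Theorem 5.3 holds with $\hat f^{t,z}=f|_{h^t(z)}$.*

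### 5.3 An explicit error bound

Because the proof is direct, its estimates can be summed to give a guarantee at a single date.

**Proposition 5.5 (Error bound).** *Fix $L\ge1$ and let $M=\sum_{n=0}^{L-1}|A|^n$. If profiles $g,g^1,\dots,g^N$ satisfy $\tau_L(g,g^i)\le\eta$ for every $i$, then*
$$
d(\mu^g,\mu^{\hat g})\le 2NL\eta+2^{-L},
\qquad
R_i(\hat g)\le R_i(g^i)+L\sqrt{6NM\eta}+3NL\eta+2\lambda_i^L .
$$

Propositions 5.4 and 5.5 are proved in Appendix A.2. The main theorem uses neither.

## 6 Extension to unknown, stochastic, and private payoffs

In Kang's extension, player $i$ sees only private noisy rewards with mean $u_i(a)$. Let $P$ be the joint law of actions and rewards, and let $f$ be the induced public-history profile. Equilibrium is still defined through public-history strategies and the mean payoffs $u_i$, so $U_i$ and $R_i$ are unchanged. Let $g^{i,t}_{-i}\in\mathcal F_{-i}$ represent player $i$'s predictive belief at date $t$.

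**Theorem 6.1 (Private payoffs; Kang, 2026, Theorem 6.6).** *Put $g=f|_{h^t}$ and $g^i=(f_i,g^{i,t}_{-i})|_{h^t}$. Suppose that, $P$-almost surely, $R_i(g^i)\to0$ and $d(\mu^g,\mu^{g^i})\to0$ for every $i$. Then, $P$-almost surely, for every $\varepsilon>0$ and all large $t$, the blame profile $\hat g$ is an $\varepsilon$-Nash equilibrium of the continuation game and $d(\mu^g,\mu^{\hat g})\le\varepsilon$.*

No new idea is required, since Proposition 5.2 does not depend on how the forecasts were formed.

## 7 Conclusion

The equilibrium promised by zero-shot Nash convergence can be assembled directly from the agents' forecasts. Following the forecast of the least likely player asymptotically preserves both the law of play and the law that each player expects from a deviation. Subjective optimality then becomes the Nash inequality.

## Appendix A: Proofs

### A.1 The main theorem

**Proof of Lemma 5.1.** For every $h\in H$ and $a\in A$,
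$$
p[ha]-q[ha]=p[h]\big(p(h)(a)-q(h)(a)\big)+\big(p[h]-q[h]\big)\,q(h)(a). \tag{4}
$$
If $p\sim q$, the left side and the last term tend to zero. So does the remaining term, and summing its absolute value over $a$ gives (2). Conversely, (2) and (4) give $p[h]-q[h]\to0$ by induction on $|h|$, starting from $p[\emptyset]=q[\emptyset]=1$. ∎

**Proof of Proposition 5.2.** *Play is preserved.* Each $\hat g(h)$ is one of the $g^k(h)$. Lemma 5.1, applied to each relation $g\sim g^k$, gives
$$
g[h]\,\|g(h)-\hat g(h)\|\le\sum_k g[h]\,\|g(h)-g^k(h)\|\to0 .
$$
By the same lemma $g\sim\hat g$, and therefore $\hat g\sim g^i$ for every $i$.

*Deviations are preserved.* Fix $i$ and any sequence of strategies $\sigma_i$. Put $p=(\sigma_i,\hat g_{-i})$ and $q=(\sigma_i,g^i_{-i})$. We claim that, for every $t$ and $h$,
$$
\big(p[h]\,\|p(h)-q(h)\|\big)^2\le\hat g[h]\,\|\hat g(h)-g^i(h)\|. \tag{5}
$$
If $k(h)=i$, then $p(h)=q(h)$ and the claim holds. Otherwise $\hat g_{k(h)}[h]$ is one of the factors of $\hat g_{-i}[h]$, so $\hat g_{-i}[h]\le\hat g_{k(h)}[h]\le\hat g_i[h]$ by (3). Hence
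$$
p[h]^2\le\hat g_{-i}[h]^2\le\hat g_{-i}[h]\,\hat g_i[h]=\hat g[h]. \tag{6}
$$
Moreover, $p(h)$ and $q(h)$ share the factor $\sigma_i(h)$, and taking marginals cannot increase total variation. Thus
$$
\|p(h)-q(h)\|^2\le\|p(h)-q(h)\|=\|\hat g_{-i}(h)-g^i_{-i}(h)\|\le\|\hat g(h)-g^i(h)\|.
$$
Multiplying by (6) proves (5). Since $\hat g\sim g^i$, the right side of (5) tends to zero by Lemma 5.1. The same lemma then gives $p\sim q$.

*Regret vanishes.* At index $t$, choose $\sigma_i$ within $1/t$ of the supremum defining $R_i(\hat g)$. Applying (1) to $p\sim q$ and to $\hat g\sim g^i$ yields
$$
R_i(\hat g)\le U_i(p)-U_i(\hat g)+\tfrac1t=U_i(q)-U_i(g^i)+o(1)\le R_i(g^i)+o(1)\to0. \qquad ∎
$$

**Proof of Theorem 5.3.** For almost every $z$, the limits in Definitions 1 and 2 hold for all players. Fix such a $z$, and put $g=f|_{h^t(z)}$ and $g^i=f^i|_{h^t(z)}$. Then $R_i(g^i)\to0$, and $g\sim g^i$ by (1). Proposition 5.2 and (1) give $\max_iR_i(\hat g)\to0$ and $d(\mu^g,\mu^{\hat g})\to0$. Both quantities are therefore at most $\varepsilon$ for all large $t$. ∎

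### A.2 The remaining results

**Proof of Proposition 5.4.** This is the continuation version of Kang's argument for myopic PS-BR. Let $\beta$ be player $i$'s posterior mass outside $\mathcal E_i(h)$ at a reached history $h$. With probability at least $1-\beta$, the sampled plan is an exact best response to the true continuation $f_{-i}|_h$. Otherwise it loses at most $1$. Hence $R_i(f|_h)\le\beta$, and this tends to zero along almost every path. ∎

**Proof of Proposition 5.5.** For any profiles $p,q$, put
$$
e_n(p,q)=\sum_{|h|=n}p[h]\,\|p(h)-q(h)\|,\qquad E(p,q)=\sum_{n=0}^{L-1}e_n(p,q).
$$
Taking absolute values in (4) and summing gives $|\tau_{n+1}-e_n|\le\tau_n$. Since $\tau_0=0$ and $\tau_n$ is nondecreasing in $n$, it follows that $\tau_L\le E\le2L\tau_L$. Therefore
$$
\tau_L(g,\hat g)\le E(g,\hat g)\le\sum_kE(g,g^k)\le2NL\eta,
$$
which gives the bound on $d$. By the triangle inequality $\tau_L(\hat g,g^i)\le3NL\eta$, and so $E(\hat g,g^i)\le6NL^2\eta$.

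Now take any $\sigma_i$, and let $p=(\sigma_i,\hat g_{-i})$ and $q=(\sigma_i,g^i_{-i})$. Inequality (5) uses only the rule (3). Combining it with Cauchy–Schwarz over the $M$ histories of length less than $L$ gives
$$
\tau_L(p,q)\le E(p,q)\le\sqrt{M\,E(\hat g,g^i)}\le L\sqrt{6NM\eta}.
$$
Player $i$'s payoffs under two profiles differ by at most $\tau_L+\lambda_i^L$. Apply this to the pairs $(p,q)$ and $(\hat g,g^i)$, and take the supremum over $\sigma_i$. ∎

**Proof of Theorem 6.1.** Apply Proposition 5.2 and (1) at each sample point where the assumed limits hold for all players. ∎

## Appendix B: Correlated predictive beliefs

Kang's theorem is stated for forecasts $f^i_{-i}\in\mathcal F_{-i}$, and we have proved it for all such forecasts. A prior has a representative of this kind when $N=2$, or when it is independent across opponents as in Kalai and Lehrer (1993a). Kang's Lemma A.1 asserts that every prior has one, but for $N\ge3$ its formula can prescribe correlated actions. The following example shows that the theorem would be false if such forecasts were admitted. The mechanism, correlated beliefs off the path, is familiar from Fudenberg and Levine (1993).

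Players 2 and 3 choose from $\{0,1\}$ and always receive zero, so the game is not MM$^\star$. Player 1 chooses from $\{0,1,o\}$ and has $\lambda_1=3/4$. An action $b\in\{0,1\}$ pays $0$ if $a_2=a_3=b$ and $1$ otherwise. The action $o$ pays $2/3$ if $a_2=a_3=0$ and $0$ otherwise.

The true profile $f$ plays $(o,0,0)$ at every history, and players 2 and 3 have correct beliefs. Player 1's prior draws independent fair bits $c_1,c_2,\dots$. Under this prior, both opponents play $0$ as long as player 1 has used only $o$. In every later round $t$, both play $c_t$.

All three players predict the path exactly. Player 1 expects at most $1/2$ in each round after leaving $o$. Leaving is therefore worth at most $\frac14\cdot1+\frac34\cdot\frac12=\frac58<\frac23$, so all players best respond exactly along the path.

Now suppose the opponents independently play $0$ with probabilities $x$ and $y$. The numbers $xy$ and $(1-x)(1-y)$ have product at most $1/16$, so one of them is at most $1/4$. Against any element of $\mathcal F_{-1}$, player 1 can thus earn at least $3/4$ in expectation in every round. Every $\varepsilon$-Nash equilibrium consequently pays player 1 at least $3/4-\varepsilon$.

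Every continuation of $f$ equals $f$. The conclusion of the theorem would therefore give $\frac1m$-Nash equilibria whose laws converge to $\mu^f$ in $d$ as $m\to\infty$. By (1), their payoffs to player 1 would tend to $2/3$, a contradiction.
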